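# Local Gaussian Approximations for Maxima of Random Vectors under $(2+\iota)$-th Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close to its Gaussian counterpart can the maximum of a sum of $n$ independent vectors in $\mathbb R^d$ be placed, with probability tending to one? Under $(2+\iota)$-th moments, known couplings leave a distance of order at least $n^{1/(2+\iota)}$. For standardized coordinates with arbitrary correlations, we reduce this distance to a constant. When $d$ is at least a power of $n$, the failure probability matches the sharp Kolmogorov bound. We also extend Gnedenko's local limit theorem to maxima. With bounded marginal densities the distance falls to $n^{-1/2}$ up to logarithms, and this exponent is optimal. It falls to zero if $d\sqrt{\log d}=o(\sqrt n)$. If $d/\sqrt n\to\infty$, the total variation distance can tend to one even when every coordinate is exactly standard normal.

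**Keywords:** Coupling, Local Limit Theorem, Maxima, Total Variation.

## 1 Introduction and Main Results

We determine how tightly the maximum of a high dimensional sum can be coupled with a Gaussian maximum. Under $(2+\iota)$-th moments, the inequality of Sun (2019) is informative only at distances larger than $n^{1/(2+\iota)}$. The same is true, with $\iota=1$, of Theorem 4.1 in Chernozhukov et al. (2014). In dimension one, the local limit theorems of Gnedenko and Prokhorov give a bounded distance for lattice variables and distance zero for variables with a density; see Petrov (1975). We show that the first conclusion survives in exponentially large dimension, while the second breaks down near $d=\sqrt n$.

Consider independent centered vectors $X_1,\dots,X_n$ in $\mathbb R^d$ with a common covariance matrix $\Sigma$, which has unit diagonal and may be singular. Independently of them, take i.i.d. $Y_i\sim N(0,\Sigma)$. Put $S=\sum_iX_i$, $S^\dagger=\sum_iY_i$ and $Z=\max_jS_j$. The symbol $Z^\dagger$ denotes a variable with the law of $\max_jS_j^\dagger$, and $p$ denotes its density, in the version given by Lemma 1.3.

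Write $\|\cdot\|$ for the maximum norm. Fix $q=2+\iota$ with $0<\iota\le1$, and assume
$$\mathbb E|X_{ij}|^q\le B_0^q,\qquad \mathbb E\|X_i\|^q\le B^q .$$
The envelope $B$ may grow with $n$ and $d$. Define
$$g=\mathbb E\|Y_1\|,\qquad L=\log(edn),\qquad \lambda=\frac g{\sqrt n},\qquad w=\frac{B\,g\,L^{1-1/q}}{n^{1/2-1/q}},$$
and $\ell(x)=x\log(e+1/x)$, with $\ell(0)=0$. Note that $2/\pi\le g^2\le2L$ and $\lambda\le w$. The constants in "$\lesssim$" and $O(\cdot)$ depend only on $\iota$, $B_0$ and, where they are assumed, the constants $h,c_1,M$ below.

**Theorem 1.1.**

(a) *There are a constant $K=K(\iota,B_0)$ and a coupling such that*
$$\mathbb P(|Z-Z^\dagger|>K)\lesssim w .$$

(b) *Suppose all $X_{ij}$ take values in a lattice $a+h\mathbb Z$, and each gives probability at least $c_1>0$ to both points of some neighboring pair. Then*
$$\sum_{z\in na+h\mathbb Z}|\mathbb P(Z=z)-hp(z)|\lesssim w .$$

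(c) *Suppose every $X_{ij}$ has a density bounded by $M$. For each $0<\delta\le1$ there is a coupling such that*
$$\mathbb P(|Z-Z^\dagger|>\delta)\lesssim w+\ell(\lambda/\delta).$$

(d) *Under the assumption of* (c), *there is a coupling such that*
$$\mathbb P(Z\ne Z^\dagger)\lesssim w+\ell\big(d\sqrt{(\log d)/n}\big).$$
*If the $X_i$ are identically distributed, the last term may be replaced by $\ell(\lambda/\kappa)$, where $\kappa=\min_{j\ne l}\mathbb E|X_{1j}-X_{1l}|$.*

No joint density is assumed. If $\Sigma_{jl}\le1-c$ for $j\ne l$, then $\kappa$ is bounded below by Hölder's inequality. For i.i.d. vectors, part (d) then bounds the total variation distance by a multiple of $w$, which permits exponentially large $d$. The next theorem shows that the powers of $n$ in Theorem 1.1 are optimal.

**Theorem 1.2.** *Each statement below holds for some triangular array with i.i.d. $X_1,\dots,X_n$, bounded $B$ and $g$, and $d\le n^{O(1)}$. In particular, $w\to0$ in each case.*

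(a) *We have $d=2$, and for every fixed $K$ and large $n$, all couplings satisfy $\mathbb P(|Z-Z^\dagger|>K)\ge cn^{1/q-1/2}$.*

(b) *Given $\alpha>0$: every $X_{ij}$ is $N(0,1)$, and all couplings satisfy $\mathbb P(|Z-Z^\dagger|\le n^{-1/2-\alpha})\to0$.*

(c) *Given $d=d_n\le n^{O(1)}$ with $d/\sqrt n\to\infty$: every $X_{ij}$ is $N(0,1)$, and all couplings satisfy $\mathbb P(Z=Z^\dagger)\to0$. The same conclusion holds for another array with uniformly bounded marginal densities and $\kappa\asymp1/d$.*

The closest earlier result is Theorem 2(i) of Chernozhukov et al. (2026a). It bounds the Kolmogorov distance over rectangles by a multiple of $w$, with $\log(ed)$ in place of $L$, and that paper shows the bound is sharp. Chernozhukov et al. (2026b) refine it under a correlation gap.

Since $p\le\lambda$, Theorem 1.1(a) recovers the Kolmogorov bound $w$ for $Z$. The converse fails: rounding $Z^\dagger$ to a grid of mesh $w/\lambda=Bn^{1/q}L^{1-1/q}$ moves its distribution function by at most $w$. We know of no earlier local or total variation limit theorem for maxima in this setting.

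We leave a factor $\sqrt{\log n}$ in the critical dimension open. The unit variances are a real assumption, used in Lemma 1.3 and Section 2.

*Proof of Theorem 1.1.* We compare the laws $\mu$ of $Z$ and $\nu$ of $Z^\dagger$ one frequency band at a time. Lemma 2.1 treats low frequencies and Lemma 3.1 adds the rest. Combining a weak approximation with a smoothness estimate is a familiar route to local limit theorems; see Röllin and Ross (2015).

Fix an even Schwartz function $k$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-3/2,3/2]$. Set $k_s(x)=s^{-1}k(x/s)$. We write $\|\cdot\|_1$ for both the $L^1$ norm and the total variation norm of a measure. The first lemma rests on an observation of Chernozhukov et al. (2015).

**Lemma 1.3.** *The law $\nu$ has a density $p$ of variation at most $2\lambda$. In particular, $p\le\lambda$ and $\|\nu-\nu*k_s\|_1\lesssim s\lambda$.*

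*Proof.* Delete repeated coordinates. Conditioning on each remaining coordinate gives $p=p_0G$, where $p_0$ is the $N(0,n)$ density and
$$G(z)=\sum_j\mathbb P\big\{S_l^\dagger-\Sigma_{lj}S_j^\dagger\le(1-\Sigma_{lj})z\text{ for all }l\ne j\big\}.$$
Since $G$ is nondecreasing, the negative variation of $p$ is at most $n^{-1}\int z_+p(z)\,dz\le\lambda$. The positive variation equals it because $p$ is integrable. ∎

If $\mathcal E$ is a subset of a grid of mesh $R$, each point lies in at most $1+2t/R$ of the intervals $[z-t,z+t]$, $z\in\mathcal E$. Hence
$$\sum_{z\in\mathcal E}|p(z+y_z)-p(z+y_z')|\le2\lambda(1+2t/R)\qquad\text{whenever }|y_z|,|y_z'|\le t. \tag{1.1}$$
The next lemma uses band-limited majorants, in the manner of Beurling and Selberg.

**Lemma 1.4.** *There is a universal $C$ such that, for every $\delta>0$, some coupling satisfies*
$$\mathbb P(|Z-Z^\dagger|>C\delta)\le C\|(\mu-\nu)*k_\delta\|_1+C\delta\lambda .$$

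*Proof.* Rescale so that $\delta=1$, which replaces $\lambda$ by $\delta\lambda$. With $\operatorname{sinc}x=\sin(x)/x$, let $f_1$ be the probability density proportional to $\operatorname{sinc}^6(x/6)$, and let
$$f_2(x)=\operatorname{sinc}^4(x/4)+\operatorname{sinc}^4\{(x-2\pi)/4\}\asymp(1+|x|)^{-4}.$$
Both have Fourier transforms supported in $[-1,1]$.

Given a Borel set $A$ and $R\ge1$, let $A'$ be the union of the intervals $[rR,(r+1)R]$, $r\in\mathbb Z$, that meet $A$. Let $\mathcal E$ be its boundary. The tail bound on $f_1$ gives, with a universal $C_1$,
$$|1_{A'}*f_1-1_{A'}|\le C_1\sum_{z\in\mathcal E}f_2(\cdot-z).$$
So $\phi=1_{A'}*f_1+C_1\sum_{z\in\mathcal E}f_2(\cdot-z)$ dominates $1_A$, is bounded by a universal constant, and satisfies $\phi*k_1=\phi$. Therefore
$$\mu(A)\le\nu(A')+2C_1\sum_{z\in\mathcal E}\int f_2(y)p(z+y)\,dy+C\|(\mu-\nu)*k_1\|_1 .$$

Let $I_z$ be the open interval of length $R/2$ that adjoins $z$ outside $A'$. These intervals are disjoint. Comparing $p(z+y)$ with the average of $p$ over $I_z$ by (1.1), we bound the middle term by
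$$4C_1\|f_2\|_1R^{-1}\sum_{z\in\mathcal E}\nu(I_z)+C\lambda .$$
Take $R=\max(1,4C_1\|f_2\|_1)$. Both $A'$ and the $I_z$ lie in the $2R$-neighborhood $A^{2R}$ of $A$, so
$$\mu(A)\le\nu(A^{2R})+C\|(\mu-\nu)*k_1\|_1+C\lambda .$$
Strassen's theorem states that if $\mu(A)\le\nu(A^t)+\varepsilon$ for all Borel $A$, then some coupling has $\mathbb P(|Z-Z^\dagger|>t)\le\varepsilon$ (Chernozhukov et al., 2014, Lemma 4.1). This proves the lemma. ∎

We may assume $w\le1/2$. For (b), this is because $h\sum_zp(z)\le1+2h\lambda$. Let $\chi_{ij}$ be the characteristic function of $X_{ij}$, and consider the condition
$$|\chi_{ij}(t)|\le e^{-c_0t^2}\qquad\text{for all }i,j\text{ and }|t|\le3/(2\delta_0). \tag{1.2}$$
Lemma 3.1(i) shows that (1.2) implies $\|(\mu-\nu)*k_{\delta_0}\|_1\lesssim w$.

*Part (a).* We have $|\chi_{ij}(t)-1+t^2/2|\le B_0^q|t|^q$. Thus $|\chi_{ij}(t)|\le e^{-t^2/4}$ for $|t|\le t_0=(4B_0^q)^{-1/\iota}$. Apply Lemma 1.4 with $\delta=\delta_0=3/(2t_0)$.

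*Part (b).* Here $|\chi_{ij}(t)|\le1-2c_1\{1-|\cos(ht/2)|\}$, so (1.2) holds with $\delta_0=h/4$. Let $\beta$ be an even real Schwartz function with $\beta(0)=1$ and Fourier transform supported in $[-1/(2h),1/(2h)]$. Put $\theta(x)=\beta(x)\operatorname{sinc}(\pi x/h)$, so that $\int\theta=h$.

For any signs $\epsilon_z$, $z\in na+h\mathbb Z$, the function $\phi=\sum_z\epsilon_z\theta(\cdot-z)$ is uniformly bounded, has $\phi(z)=\epsilon_z$, and satisfies $\phi*k_{\delta_0}=\phi$. By (1.1),
$$\sum_z\epsilon_z\mathbb P(Z=z)=\sum_z\epsilon_z\int\theta(y)p(z+y)\,dy+O(w)=h\sum_z\epsilon_zp(z)+O(w).$$
Taking the supremum over the signs proves (b).

*Part (c).* Combine Lemma 3.1(ii) with Lemma 1.4 at the scale $\delta/C$, where we may take $C\ge2$.

*Part (d).* Let $J(x)$ be the smallest index at which $x\in\mathbb R^d$ attains its maximum. Take independent copies $X_i'$, put $D_i=X_i-X_i'$, and define
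$$\rho=\frac1n\sum_{i=1}^n\mathbb P\{J(S)\ne J(S-D_i)\}.$$
Lemma 3.1(iii) gives $\|\mu-\nu\|_1\lesssim w+\ell(\rho)$, and Lemma 2.1 gives $\mathbb EZ\lesssim n\lambda$. A maximal coupling and the following lemma finish the proof. Its first bound adapts the monotonicity arguments for halfspaces in Peres (2004) and Kane (2014).

**Lemma 1.5.** *We have $\rho\le d\sqrt{2(\log d)/n}$. For identically distributed vectors, also $\rho\le12\,\mathbb EZ/(n\kappa)$.*

*Proof.* Write $J=J(S)$ and $J'=J(S-D_i)$. Then
$$D_{iJ}-D_{iJ'}\ge S_J-S_{J'}\ge0. \tag{1.3}$$
If the left side is zero, both indices maximize both vectors, so $J=J'$. The ranks $r_{ij}=\sum_l\operatorname{sgn}(D_{ij}-D_{il})$ therefore satisfy $r_{iJ}-r_{iJ'}\ge2\cdot1\{J\ne J'\}$. Exchanging $X_i$ and $X_i'$ shows that $\mathbb Er_{iJ'}=-\mathbb Er_{iJ}$. Hence
$$n\rho\le\mathbb E\max_j\sum_ir_{ij}\le d\sqrt{2n\log d},$$
by Hoeffding's lemma, since the $r_{ij}$ are centered, bounded by $d$, and independent over $i$.

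For the second bound, let $\Gamma$ be the gap between the two largest coordinates of $S$. Add an observation $X_{n+1}$ and set $R=\max(S+X_{n+1})-(S+X_{n+1})_J\ge0$. The $n+1$ leave-one-out sums add up to $n(S+X_{n+1})$, so $\mathbb ER\le\mathbb EZ/n$. Using the runner-up coordinate gives $\mathbb E(R\mid S)\ge\kappa/2-\Gamma$. Thus
$$\mathbb P(\Gamma\le\kappa/4)\le4\,\mathbb EZ/(n\kappa).$$
If $J\ne J'$ and $\Gamma>\kappa/4$, the left side of (1.3) exceeds $\kappa/4$. Its mean is $2\mathbb EZ/n$, so this event has probability at most $8\,\mathbb EZ/(n\kappa)$. ∎

Theorem 1.1 follows. ∎

## 2 Statement and Proof of Lemma 2.1

Put $\eta=B(n/L)^{1/q}$ and $\gamma=1/\eta$, so that $w=\lambda\eta L$.

**Lemma 2.1.** *If $w\le1/2$, then $\mathbb E\|S\|\lesssim n\lambda$, and $\|(\mu-\nu)*k_s\|_1\lesssim w$ for every $s\ge\eta$.*

*Proof of Lemma 2.1.* By duality, the second claim follows once we show
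$$|\mathbb E\phi(Z)-\mathbb E\phi(Z^\dagger)|\lesssim w \tag{2.1}$$
for all smooth $\phi$ with $\sup|\phi^{(r)}|\le\gamma^r$, $0\le r\le6$.

As in Sun (2019), we use a smooth maximum and Lindeberg's replacement. At this scale, supremum bounds on the derivatives give nothing. For a smoothed half-line one gains a small factor from anti-concentration (Chernozhukov et al., 2017), but our $\phi$ may oscillate everywhere. We obtain the factor from a Stein-type integration by parts in the direction of the leading coordinates.

*Step 1: preliminary bounds.* Let $\psi(x)=\eta\log\sum_je^{\gamma x_j}$ and $\pi=\nabla\psi$. Then $\pi(x)$ is a probability vector, $0\le\psi(x)-\max x\le\eta L$, and $\psi(x+t\mathbf 1)=\psi(x)+t$.

Let $\Phi$ be a primitive of $\phi$. We have $\partial_j\langle\pi,u\rangle=\gamma\pi_j(u_j-\langle\pi,u\rangle)$. By induction, $D^r(\Phi\circ\psi)[u_1,\dots,u_r]$ is a fixed linear combination of terms
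$$\gamma^{r-m}\,\Phi^{(m)}(\psi)\prod_{I\in\mathcal P}\Big\langle\pi,\prod_{l\in I}u_l\Big\rangle,$$
where $1\le m\le r$, $\mathcal P$ is a partition of $\{1,\dots,r\}$, and products of vectors are coordinatewise. With $|u_1|$ also taken coordinatewise, it follows that
$$\big|D^r(\Phi\circ\psi)(x)[u_1,\dots,u_r]\big|\lesssim\gamma^{r-1}\langle\pi(x),|u_1|\rangle\prod_{l\ge2}\|u_l\|,\qquad1\le r\le7. \tag{2.2}$$
The choice $\phi\equiv1$ covers $\psi$ itself.

The assumption $w\le1/2$ gives $n\ge2$ and $g^2\eta^2L^2\le n=L(\eta/B)^q$. Since $B\ge1$, we get $1<g^2L\le\eta^{q-2}$. Consequently
$$\gamma<1,\qquad\gamma g^4\le2,\qquad\gamma^2B^2\le\gamma^{q-1}B^q=\eta L/n\le\lambda/g^2. \tag{2.3}$$
Gaussian concentration gives $\mathbb E\|Y_i\|^4\lesssim g^4$.

Let $\xi$ be any $X_i$ or $Y_i$, and put $\omega(x)=\min(\gamma\|x\|,\gamma^2\|x\|^2)$. For every probability vector $v$, (2.3) yields
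$$\gamma^2\mathbb E\|\xi\|^2\lesssim\lambda,\qquad\mathbb E|\langle v,\xi\rangle|\,\omega(\xi)\lesssim\lambda. \tag{2.4}$$
For $X_i$, use $\omega(x)\le(\gamma\|x\|)^{q-1}$. For $Y_i$, use the Cauchy–Schwarz inequality and $\mathbb E\langle v,Y_i\rangle^2\le1$.

Next, suppose $|D^rG(x)[u,\dots,u]|\le A\gamma^{r-1}\|u\|^r$ for all $x,u$ and $r=2,3,4$. Then
$$\mathbb EG(x+\xi)=G(x)+\tfrac12\operatorname{tr}\{\Sigma\nabla^2G(x)\}+O(A\eta L/n). \tag{2.5}$$
Indeed, the Taylor remainder for $X_i$ is at most $A\min(\gamma\|X_i\|^2,\gamma^2\|X_i\|^3)\le A\gamma^{q-1}\|X_i\|^q$. For $Y_i$ the cubic term has mean zero, and the rest is $O(A\gamma^3g^4)=O(A\gamma^2)$.

Call $T=\sum_{i\in I}\xi_i$ a *hybrid sum* if $I\subset\{1,\dots,n\}$ and each $\xi_i$ is $X_i$ or $Y_i$. Apply (2.5) to the smooth maximum of $(x,-x)$, replacing the $X_i$ by $Y_i$ one at a time. This gives
$$\mathbb E\|T\|\le\sqrt n\,g+O(\eta L)\lesssim n\lambda, \tag{2.6}$$
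which includes the first claim of the lemma.

*Step 2: a leave-one-out score.* Fix a hybrid sum $T$ and $b\in\mathbb R^d$. Put $U=T+b$ and $U_i=U-\xi_i$. Let $\sigma(x)$ be either $\pi(x)$ or the basis vector $e_{J(x)}$, and define
$$\Lambda=\sum_{i\in I}\langle\xi_i,\sigma(U_i)\rangle .$$
By independence, $\mathbb E\Lambda=0$. In both cases $\sigma$ is a subgradient of a convex function, so $\langle\xi_i,\sigma(U_i)\rangle\le\langle\xi_i,\sigma(U)\rangle$. Summing gives $\Lambda\le\|T\|$. Hence, uniformly in $b$,
$$\mathbb E|\Lambda|=2\,\mathbb E\Lambda_+\lesssim n\lambda. \tag{2.7}$$
For bounded $f$, independence also gives
$$\mathbb E\Lambda f(U)=\sum_{i\in I}\mathbb E\langle\xi_i,\sigma(U_i)\rangle\{f(U)-f(U_i)\}. \tag{2.8}$$
Below we write $\pi^i=\pi(U_i)$.

*Step 3: comparing the smooth maxima.*

**Lemma 2.2.** *Let $T$ be a hybrid sum with $n-1$ terms, and let $G(b)=\mathbb E\phi\{\psi(T+b)\}$. For $r=2,3,4$,*
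$$|D^rG(b)[u,\dots,u]|\lesssim\lambda\gamma^{r-1}\|u\|^r .$$

*Proof.* Take $\|u\|=1$ and $f=\gamma^{1-r}D^r(\Phi\circ\psi)[u,\dots,u]$. Since $D(\Phi\circ\psi)[\mathbf 1]=\phi\circ\psi$, the claim is that $|\mathbb E\,Df(U)[\mathbf 1]|\lesssim\lambda$. By (2.2), the derivatives of $f$ of order $m\le3$ are $O(\gamma^m)$ on unit vectors, $f$ is $O(1)$, and $|Df(x)[v]|\lesssim\gamma\langle\pi(x),|v|\rangle$.

Use (2.8) with $\sigma=\pi$, and insert $f(U)-f(U_i)=Df(U_i)[\xi_i]+O\{\omega(\xi_i)\}$. By (2.4) and (2.7),
$$\Big|\sum_i\mathbb E\,Df(U_i)[\Sigma\pi^i]\Big|\lesssim n\lambda .$$
Because $\Sigma$ has unit diagonal, the vector $\mathbf 1-\Sigma\pi^i$ is nonnegative. Therefore
$$\big|Df(U_i)[\mathbf 1-\Sigma\pi^i]\big|\lesssim\gamma\{1-\langle\pi^i,\Sigma\pi^i\rangle\}=\operatorname{tr}\{\Sigma\nabla^2\psi(U_i)\}.$$
By (2.5), the convexity of $\psi$, and (2.6),
$$\frac12\sum_i\mathbb E\operatorname{tr}\{\Sigma\nabla^2\psi(U_i)\}=\sum_i\mathbb E\{\psi(U)-\psi(U_i)\}+O(\eta L)\le\mathbb E\langle T,\pi(U)\rangle+O(\eta L)\lesssim n\lambda .$$
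Thus $|\sum_i\mathbb E\,Df(U_i)[\mathbf 1]|\lesssim n\lambda$. Since $\xi_i$ is centered, each term of this sum differs from $\mathbb E\,Df(U)[\mathbf 1]$ by $O(\gamma^3\mathbb E\|\xi_i\|^2)=O(\lambda)$. Divide by $n-1$. ∎

Apply Lemma 2.2 to $T=\sum_{l<i}Y_l+\sum_{l>i}X_l$, and use (2.5) with $A=O(\lambda)$. Replacing $X_i$ by $Y_i$ costs $O(\lambda\eta L/n)$, so
$$|\mathbb E\phi\{\psi(S)\}-\mathbb E\phi\{\psi(S^\dagger)\}|\lesssim w. \tag{2.9}$$

*Step 4: returning to the maximum.* Let $U$ be $S$ or $S^\dagger$, and take $\sigma(x)=e_{J(x)}$. Put
$$\zeta_i=\xi_{i,J(U_i)},\qquad R_i=\max U-\max U_i-\zeta_i,\qquad v_i=1-(\Sigma\pi^i)_{J(U_i)}\ge0 .$$
Then $0\le R_i\le\xi_{i,J(U)}-\zeta_i\le2\|\xi_i\|$, so $\sum_i\mathbb ER_i\le\mathbb E\max U\lesssim n\lambda$. Separating the cases $\|\xi_i\|\le\eta$ and $\|\xi_i\|>\eta$ gives
$$|\zeta_i|R_i\le\eta R_i+2\eta|\zeta_i|\,\omega(\xi_i).$$

The function $f(x)=\Phi\{\psi(x)\}-\Phi(\max x)$ is bounded by $\eta L$, and
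$$f(U)-f(U_i)=\phi\{\psi(U_i)\}\langle\pi^i,\xi_i\rangle-\phi(\max U_i)\zeta_i+O\{\eta\,\omega(\xi_i)+R_i\}.$$
Insert this in (2.8). By (2.4) and (2.7),
$$\Big|\sum_i\mathbb E\big[(1-v_i)\phi\{\psi(U_i)\}-\phi(\max U_i)\big]\Big|\lesssim nw. \tag{2.10}$$
The choice $\phi\equiv1$ shows that $\sum_i\mathbb Ev_i\lesssim nw$. Since $v_i\ge0$, we may therefore delete $v_i$ from (2.10).

Finally, Taylor expansion gives
$$|\mathbb E\phi\{\psi(U)\}-\mathbb E\phi\{\psi(U_i)\}|\lesssim\gamma^2\mathbb E\|\xi_i\|^2,\qquad|\mathbb E\phi(\max U)-\mathbb E\phi(\max U_i)|\le\gamma^2+\gamma\,\mathbb ER_i .$$
Both errors are $O(\lambda)$ on average over $i$. Hence $|\mathbb E\phi\{\psi(U)\}-\mathbb E\phi(\max U)|\lesssim w$. Together with (2.9), this proves (2.1). ∎

## 3 Statement and Proof of Lemma 3.1

**Lemma 3.1.** *Let $w\le1/2$.*

(i) *Under* (1.2), *$\|(\mu-\nu)*k_{\delta_0}\|_1\lesssim w$, with a constant that also depends on $c_0$ and $\delta_0$.*

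(ii) *If the marginal densities are bounded by $M$, then $\|(\mu-\nu)*k_\delta\|_1\lesssim w+\ell(\lambda/\delta)$ for $0<\delta\le1/2$.*

(iii) *Under the assumption of* (ii), *$\|\mu-\nu\|_1\lesssim w+\ell(\rho)$.*

*Proof of Lemma 3.1.* We select the leading coordinate without looking at a block of observations, and let that block smooth it. This adapts the freezing of coefficients used for stochastic equations by Fournier and Printems (2010) and Debussche and Romito (2014).

Let $I$ be an independent uniform random subset of $\{1,\dots,n\}$ of size $m$. Put $S_I=\sum_{i\in I}X_i$ and $\tilde Z=S_{J(S-S_I)}$. Then
$$0\le Z-\tilde Z\le(S_I)_{J(S)}-(S_I)_{J(S-S_I)},$$
and the right side has mean $(m/n)\mathbb EZ\lesssim m\lambda$. Given $I$ and the observations outside $I$, the law of $\tilde Z$ is a translate of the law $\mu_{I,j}$ of $(S_I)_j$, for some $j$.

For $s<s'\le2s$, the kernel $H=k_s-k_{s'}$ satisfies $\|H'\|_1\lesssim1/s$. Therefore
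$$\|\mu*H\|_1\lesssim\max_{I,j}\|\mu_{I,j}*H\|_1+m\lambda/s. \tag{3.1}$$
We bound the first term using
$$\|f\|_1\lesssim s^{1/2}\|\hat f\|_2+s^{-1/2}\|\hat f'\|_2, \tag{3.2}$$
which follows from the Cauchy–Schwarz inequality and Plancherel's theorem. Note also that $|\chi_{ij}'(t)|\le\min(1,|t|)$.

*Part (i).* If $\delta_0\ge\eta$, apply Lemma 2.1. Otherwise let $s\ge\delta_0$. The function $\hat H$ is supported where $1/(2s)\le|t|\le3/(2s)$, and $|\hat H'|\lesssim s$. On this support, (1.2) gives
$$|\hat\mu_{I,j}|\le e^{-c_0m/(4s^2)},\qquad|\hat\mu_{I,j}'|\lesssim(m/s)\,e^{-c_0m/(4s^2)}.$$
By (3.2), $\|\mu_{I,j}*H\|_1\lesssim e^{-cm/s^2}$ for some $c>0$.

Take $m=\min(n,\lceil c^{-1}s^2\log n\rceil)$ in (3.1). Since $e^{-cn/s^2}\lesssim s/\sqrt n$, we obtain $\|\mu*H\|_1\lesssim\lambda sL$. Summing over dyadic scales between $\delta_0$ and $\eta$ gives
$$\|\mu*(k_{\delta_0}-k_\eta)\|_1\lesssim\lambda\eta L=w .$$
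The same bound holds for $\nu$ by Lemma 1.3. Now add Lemma 2.1.

*Part (ii).* We first check that $|\chi_{ij}(t)|\le e^{-c}$ for $|t|\ge t_0$. Write $|\chi_{ij}(t)|=\mathbb E\cos(tX_{ij}-a)$ for a suitable $a$. The set of $x\in[-2,2]$ for which $tx-a$ is within $\epsilon$ of $2\pi\mathbb Z$ has length $O(\epsilon)$. For a small constant $\epsilon$, it has probability at most $1/4$. Since also $\mathbb P(|X_{ij}|>2)\le1/4$, we get $|\chi_{ij}(t)|\le(1+\cos\epsilon)/2$. In particular, (1.2) holds for $\delta_0=1/2$ and $\delta_0=1$.

Plancherel's theorem gives $\|\chi_{ij}\|_2^2\le2\pi M$. Apply (3.2) with $s=1$ to the function with Fourier transform $(1-\hat k)\hat\mu_{I,j}$. In each product, keep one undifferentiated factor in $L^2$ and bound the others uniformly. For $m\ge2$ and a smaller $c$, this gives
$$\|\mu_{I,j}-\mu_{I,j}*k_1\|_1\lesssim e^{-cm}. \tag{3.3}$$
The case $m=1$ is trivial.

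If $s'\le1/2$, then $k_1*H=0$. So (3.1) and (3.3) yield $\|\mu*H\|_1\lesssim e^{-cm}+m\lambda/s$. With $m=\min\{n,\lceil c^{-1}\log(e+s/\lambda)\rceil\}$, this is $O\{\ell(\lambda/s)\}$. Summing over dyadic scales gives
$$\|\mu*(k_\delta-k_{1/2})\|_1\lesssim\ell(\lambda/\delta).$$
Lemma 1.3 and part (i) complete the proof of (ii).

*Part (iii).* Resample the observations in $I$, and let $J'$ be the new leading index. Doing this one observation at a time shows that $\mathbb P\{J'\ne J(S)\}\le m\rho$. Given $I$, the observations outside $I$, and the new copies, the law of $S_{J'}$ is again a translate of some $\mu_{I,j}$. By (3.3),
$$\|\mu-\mu*k_1\|_1\lesssim\min_{1\le m\le n}(m\rho+e^{-cm})\lesssim\ell(\rho)+e^{-cn}.$$
Combine this with Lemma 1.3 and part (i) for $\delta_0=1$. ∎

## 4 Proof of Theorem 1.2

In this section $|\cdot|$ is the Euclidean norm, and the $G_i$ are standard normal variables, independent of each other and of the other ingredients.

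*Proof of (a).* We use nearly identical coordinates, as in the lower bounds of Chernozhukov et al. (2026a). Let $\xi_i$ equal $\pm2n^{1/q}$ with probability $1/(8n)$ each, and zero otherwise. Its variance is $v=n^{2/q-1}$. Set
$$X_i=\sqrt{1-v}\,G_i\,(1,1)+\xi_i\,(1,-1),\qquad t=\sqrt{v/(1-v)} .$$
Then $Z/\sqrt{n(1-v)}$ has the law of $G_1+t|Q|$, where $Q=(nv)^{-1/2}\sum_i\xi_i$. The same holds for $Z^\dagger$ with $Q$ standard normal.

Since $\mathbb EQ^2=1$ and $\mathbb P(Q\ne0)\le1/4$, we have $\mathbb E|Q|\le1/2$. Expanding the normal distribution function at zero gives
$$\mathbb P(Z\le0)-\mathbb P(Z^\dagger\le0)\ge\frac t{\sqrt{2\pi}}\Big(\sqrt{2/\pi}-\frac12\Big)-O(t^2).$$
Under any coupling, the left side is at most $\mathbb P(|Z-Z^\dagger|>K)+K\lambda$, and $\lambda=o(t)$. ∎

*Proof of (b).* A fine lattice has few distinct norms, as in the example of Falconer (1985), although most of its projections are almost continuous. Put $h=n^{-\alpha/3}$, and fix an integer $D$ with $h^{D/4}\le n^{-4-\alpha}$. Constants may now depend on $\alpha$.

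Let $V_i$ be i.i.d. on $h\mathbb Z^D$ with probabilities proportional to $e^{-|x|^2/2}$, and let $Q=\sum_iV_i$. By Poisson summation, $V_i$ has characteristic function
$$\chi(y)=\Theta^{-1}\sum_{r\in\mathbb Z^D}e^{-|y-2\pi r/h|^2/2},$$
where $\Theta\ge1$ makes $\chi(0)=1$. On the cube $[-\pi/h,\pi/h]^D$, the difference $\chi(y)-e^{-|y|^2/2}$ and its gradient are $O(e^{-1/h^2})$. Fourier inversion therefore gives
$$\max_x\mathbb P(Q=x)\lesssim(h/\sqrt n)^D. \tag{4.1}$$
Together with $\mathbb E|Q|^2\lesssim n$, this shows that $|Q|/\sqrt n$ and its reciprocal are bounded in probability.

For a unit vector $\theta$, let $\Delta(\theta)$ be the Kolmogorov distance between $\langle\theta,V_1\rangle$ and $N(0,1)$. Esseen's smoothing inequality gives
$$\Delta(\theta)\lesssim h^D+\int_0^{h^{-D}}|\chi(t\theta)-e^{-t^2/2}|\,\frac{dt}t .$$
The range $t\le\pi/h$ and the Gaussian tail contribute $O(h^D)$. The integral of $\chi$ over each period cube is at most $(2\pi)^{D/2}$. Averaging over the sphere and using polar coordinates, we obtain
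$$\int\Delta(\theta)\,d\theta\lesssim h^D+\int_{\pi/h\le|y|\le h^{-D}}\frac{\chi(y)}{|y|^D}\,dy\lesssim h^D\log(1/h).$$

Call $\theta$ *good* if $\Delta(\theta)\le h^{D/4}$. The other directions have measure $O\{h^{3D/4}\log(1/h)\}$. Let $\theta_1,\dots,\theta_d$ be a maximal $h^{3/2}n^{-1/2}$-separated set of good directions. Then $d\le n^{O(1)}$.

For large $n$, the balls of radius $h^{3/2}$ around the lattice points are disjoint. Fix $A$, and count by volume the lattice points of norm at most $A\sqrt n$ whose ball contains no point with a good direction. By (4.1), the probability that $Q$ is such a point is
$$O\{A^Dh^{-D/2}\,h^{3D/4}\log(1/h)\}=o(1).$$
Hence the angle between $Q$ and the nearest $\theta_j$ is $O_P(h^{3/2}/\sqrt n)$, and
$$\max_j\langle\theta_j,Q\rangle=|Q|+O_P(h^3/\sqrt n). \tag{4.2}$$

Let $X_{ij}\sim N(0,1)$ be the randomized quantile transform of $\langle\theta_j,V_i\rangle$. The values of the normal distribution function at these two variables differ by at most $h^{D/4}$. The event $|V_i|\le\sqrt{3\log n}$ has probability $1-o(1/n)$, and on it, for large $n$,
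$$\max_j|X_{ij}-\langle\theta_j,V_i\rangle|\le n^2h^{D/4}\le n^{-2-\alpha}.$$
So (4.2) holds with $Z$ on the left.

The Cauchy–Schwarz inequality on the complementary event shows that $\mathbb E\|X_i\|^3=O(1)$. It also shows that each error $X_{ij}-\langle\theta_j,V_i\rangle$ has variance $O(n^{-1/2})$. Passing to the joint Gaussian analogue of $V_i$ and these errors gives $g\lesssim1+n^{-1/4}\sqrt L\lesssim1$.

Finally, $|Q|^2\in h^2\mathbb Z$, so $|Q|$ has $O(A^2n/h^2)$ possible values below $A\sqrt n$. Their $(A+1)h^3/\sqrt n$-neighborhood has length $O(A^3h\sqrt n)$. Since $p\le\lambda\lesssim n^{-1/2}$, it contains $Z^\dagger$ with probability $O(A^3h)$. On the other hand, $|Z-Z^\dagger|\le h^3/\sqrt n=n^{-1/2-\alpha}$ forces $Z^\dagger$ into this neighborhood, outside an event whose limiting probability tends to zero as $A\to\infty$. Let $n\to\infty$ and then $A\to\infty$. ∎

*Proof of (c).* We store in the fine digits of each coordinate a quantity whose sum nearly vanishes when that coordinate leads.

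Let $V_i\in\mathbb R^2$ be i.i.d., with independent coordinates of density $f_1$ from Lemma 1.4, and let $Q=\sum_iV_i$. The $V_i$ have finite fourth moments, and their characteristic function vanishes outside $[-1,1]^2$. Take $d$ equally spaced unit vectors $\theta_j$, and let $\theta_j^\perp$ be their rotations by a right angle. For small $\tau>0$, put $\epsilon=\tau^2$ and
$$\xi_{ij}=G_i+\tau\langle\theta_j,V_i\rangle,\qquad U_{ij}=\langle\theta_j^\perp,V_i\rangle\bmod1,\qquad X_{ij}^0=\epsilon\lfloor\xi_{ij}/\epsilon\rfloor+\epsilon U_{ij}.$$

For real $t$ and a nonzero integer $r$, the vector $t\tau\theta_j+2\pi r\theta_j^\perp$ lies outside $[-1,1]^2$. The joint characteristic function of $(\xi_{ij},U_{ij})$ therefore vanishes at $(t,2\pi r)$. Thus $U_{ij}$ is uniform on $[0,1)$ and independent of $\xi_{ij}$. The density of $X_{ij}^0$ is then the histogram of the density of $\xi_{ij}$ with bin width $\epsilon$. It converges in $L^1$ to the standard normal density as $\tau\to0$.

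Let $X_{ij}\sim N(0,1)$ be maximally coupled with $X_{ij}^0$, using independent randomizations. Fix $n$ and $d$, and let $\tau\to0$. With probability tending to one, all $X_{ij}=X_{ij}^0$, and then
$$S_j=\sum_iG_i+\tau\langle\theta_j,Q\rangle+O(n\tau^2).$$
So $J=J(S)$ maximizes $\langle\theta_j,Q\rangle$ with probability tending to one. Also $X_i\to G_i\mathbf 1$ in $L^3$. We can therefore choose $\tau=\tau_n\le1$ so that both events hold together with probability at least $1-1/n$, and $B,g\le2$.

On these events,
$$Z/\epsilon\equiv\langle\theta_J^\perp,Q\rangle\pmod1,\qquad|\langle\theta_J^\perp,Q\rangle|\le\pi|Q|/d .$$
Put $\beta=(\sqrt n/d)^{1/2}\to0$ and $A=\{z:\operatorname{dist}(z/\epsilon,\mathbb Z)\le\beta\}$. Since $|Q|=O_P(\sqrt n)$, we have $\mu(A)\to1$. Lemma 1.3 gives $\nu(A)\le2\beta(1+2\epsilon\lambda)\to0$. This proves the first assertion.

For the second, take $\xi_{ij}=\langle\theta_j,V_i\rangle$ and define $X_{ij}^0$ by the same formula, with $\epsilon$ small. Its density is at most $\sqrt2\sup f_1$. By Poisson summation, its characteristic function near zero is that of $\xi_{ij}$ multiplied by $\operatorname{sinc}^2(\epsilon t/2)$. All the $X_{ij}^0$ are therefore centered with the same variance. Divide by the common standard deviation to obtain $X_{ij}$.

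For sufficiently small $\epsilon=\epsilon_n$, the quantities $B$ and $g$ are bounded, $\kappa\asymp1/d$, and $J(S)$ maximizes $\langle\theta_j,Q\rangle$ with probability at least $1-1/n$. The preceding argument applies to the rescaled set $A$. ∎
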